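# Observed information in semi-parametric mixtures with very few complete observations

Claude

*Autonomous unpublished manuscript*

We study maximum likelihood when $n$ observations from a semi-parametric mixture are supplemented by $m\le n$ observations in which the latent variable is seen. The standard theory requires $m$ and $n$ to be comparable. We show that $m\ge(\log n)^C$ suffices at almost every parameter, if the kernel is analytic and satisfies a tail condition, the complete-data model is regular, and the mixing density is bounded away from zero and infinity on a cube. The estimator of a coordinate of the Euclidean parameter, or of a moment of the mixing distribution, is then asymptotically normal with the efficient variance. Furthermore, the observed profile information is ratio-consistent and the likelihood ratio statistic is asymptotically chi-squared. The mixture need not be identifiable and the rate of convergence need not be known. Examples show that the exceptional set cannot be removed and that a power of $\log n$ is necessary.

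*Keywords:* ill-posed problem; profile likelihood; singular information; standard errors; validation sample

## 1. Introduction

The observed information gives a standard error without a calculation of the asymptotic variance. Murphy and van der Vaart (1999) showed that this remains true in semi-parametric models: a second difference of the profile log-likelihood estimates the efficient information, even if the latter has no closed form. Their theorem, like the results of Murphy and van der Vaart (2000) and Cheng and Kosorok (2008), assumes a non-singular efficient information and a well-behaved least favourable submodel. Thus the value of the information may be unknown, but its order of magnitude must be established beforehand. In this paper we show, for a large class of models, that the likelihood finds the order of magnitude as well.

We observe two independent random samples. The *complete* sample $(X_1,Z_1),\dots,(X_m,Z_m)$ is from the distribution $f_\theta(x|z)\,d\eta(z)$. The *reduced* sample $Y_1,\dots,Y_n$ is from the mixture density $p_{\theta,\eta}(y)=\int p_\theta(y|z)\,d\eta(z)$. The parameter $\theta$ is Euclidean and the distribution $\eta$ is unknown. Often $f_\theta=p_\theta$, and $Z$ is an expensive measurement made on a random subsample. The likelihood is

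$$\operatorname{lik}(\theta,\eta)=\prod_{i=1}^m f_\theta(X_i|Z_i)\,\eta\{Z_i\}\prod_{j=1}^n p_{\theta,\eta}(Y_j).\tag{1.1}$$

Roeder *et al.* (1996) use it for logistic regression with errors in the covariate. Asymptotic theory for likelihoods of this type is given by van der Vaart (1994) and Murphy and van der Vaart (1999, Section 6; 2001), for samples of comparable size.

This restriction is essential to their method. The information operator for $\eta$ is $mI+nB^*B$, where the score operator $B$ of the mixture is typically compact. As $m/n\to0$ the control over its inverse is lost. The reduced sample may carry full information on some directions, zero information on others, and leave yet others unidentified. The efficient information $\tilde I_n$ of the combined data for a real parameter $\beta$ may then have an order anywhere between $m$ and $n$.

We know of no general theory for (1.1) in this situation. Van der Vaart (1996) treats $m=0$ for special mixtures with positive information. Work on semi-supervised regression, such as Chakrabortty and Cai (2018), allows $m/n\to0$, but there the large sample reveals a marginal distribution and the rate is $\sqrt m$. Chen (2026) studies parametric models in which some coordinates inherit the rate of a large auxiliary sample.

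Let $\mathbb M_n(\beta)$ be the supremum of $\log\operatorname{lik}$ for a given value of $\beta$. Under the conditions of Section 2 we prove that

$$\tilde I_n^{1/2}(\hat\beta-\beta_0)\rightsquigarrow N(0,1),\qquad -\frac{\mathbb M_n''(\hat\beta)}{\tilde I_n}\xrightarrow{P}1,\qquad 2\big(\mathbb M_n(\hat\beta)-\mathbb M_n(\beta_0)\big)\rightsquigarrow\chi_1^2 .\tag{1.2}$$

This holds at almost every parameter as soon as $m$ exceeds a power of the degree needed to approximate the kernel by polynomials. For the analytic kernels of Lemma 2.3 this is a power of $\log n$. The estimator is the global maximizer of (1.1), without a sieve or penalty.

The reason is geometric. Up to a negligible error, the mixture is a polynomial function $G(\xi)$ of a vector $\xi$ consisting of $\theta$ and a slowly growing number of moments of $\eta$. The experiment resembles a Gaussian regression on the surface $\xi\mapsto(\sqrt m\,\xi,\sqrt n\,G(\xi))$, and (1.2) should hold if this surface is nearly flat. For the role of curvature and singularities in parametric problems, see Bates and Watts (1980), Drton (2009) and Andrews and Mikusheva (2016).

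The curvature can be as large as $\sqrt n/m$. However, stretching the graph of a polynomial creates large curvature only on a small set. For instance, the parabola $y=Ax^2$ has curvature at most $1/|x|$, whatever the value of $A$. We prove a version of this fact that is free of the size of the coefficients and polynomial in the degree and in the number of moments. We also show that no second sheet of the surface passes nearby, which is needed to control the global maximizer.

Section 2 contains the main result. In Section 3 we derive it from a flatness condition, and in Section 4 we show that this condition holds almost everywhere. Sections 5 and 6 give examples, and Section 7 gives two counterexamples.

We write $\eta h=\int h\,d\eta$. The law of $Y_1$ is $P_0$, its density relative to a measure $\nu$ is $p_0$, and $\|\cdot\|$ is the norm of $L_2(P_0)$. Euclidean norms are written $|\cdot|$ and derivatives $D$. Constants in $\lesssim$ and $\asymp$ may depend on the model and the true parameter, but not on $m$ or $n$.

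## 2. Main result

The parameter $\theta$ ranges over a compact box $\Theta\subset\mathbb R^d$, and $\eta$ over all probability measures on $\mathcal Z=[-1,1]^k$. Let $\mu$ be the uniform distribution on $\mathcal Z$. We call $(\theta_0,\eta_0)$ *admissible* if $\theta_0$ is interior to $\Theta$ and $d\eta_0/d\mu$ exists and is bounded away from zero and infinity. The parameter of interest is

$$\beta=v_0^T\theta+\eta g,$$

for a given vector $v_0$ and polynomial $g$ such that $\beta$ is not constant. Limits are taken along sequences with $n\to\infty$ and $m=m_n\le n$.

Our first condition says that the complete observations follow a regular parametric model.

**Condition A.** The map $\theta\mapsto\log f_\theta(x|z)$ is three times continuously differentiable. At every admissible parameter the following hold. The derivatives of orders one to three are bounded, uniformly in $\theta$, by a function with finite third moment. For $\theta\ne\theta_0$ we have $f_\theta\neq f_{\theta_0}$ with positive probability. The score $\dot\ell_0$ has conditional mean zero given $Z$, and $J=E\dot\ell_0\dot\ell_0^T=-E\ddot\ell_0$ is non-singular.

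The second condition concerns only the smoothness of the kernel. It involves neither identifiability nor information. Set $p_*(y)=\inf_{\theta,z}p_\theta(y|z)$.

**Condition B.** The kernel is positive and, together with its first two derivatives in $\theta$, continuous in $(\theta,z)$. For all large integers $L$ there exist numbers $\varepsilon_L\to0$, measurable sets $\mathcal Y_L$, and polynomials $\tilde p_\theta(y|z)$ of degree at most $L$ in $(\theta,z)$, with coefficients measurable in $y$, with the following properties. For all $\theta$, $z$, $y\in\mathcal Y_L$ and $|\alpha|\le2$,

$$p_\theta(y|z)\le e^Lp_*(y),\qquad|\partial^\alpha_\theta p_\theta(y|z)|\le Lp_\theta(y|z),\qquad|\partial_\theta^\alpha(p_\theta-\tilde p_\theta)(y|z)|\le\varepsilon_Lp_*(y),\tag{2.1}$$

$$\int_{\mathcal Y_L^c}\big(1+|\partial_\theta\log p_\theta(y|z)|^2\big)p_\theta(y|z)\,d\nu(y)\le\varepsilon_L.\tag{2.2}$$

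Let $L_n$ be the smallest such $L$ with $L\ge\log n$ and $\varepsilon_L\le n^{-2}$.

For $u\in\mathbb R^d$ and $h\in L_2(\eta_0)$ with $\eta_0h=0$, the score of a reduced observation is

$$S_{u,h}(y)=\frac1{p_0(y)}\int\big(u^T\partial_\theta p_{\theta_0}(y|z)+h(z)p_{\theta_0}(y|z)\big)\,d\eta_0(z).$$

The efficient information for $\beta$, at the actual sample sizes, is

$$\tilde I_n=\inf\big\{m\,u^TJu+m\,\eta_0h^2+n\|S_{u,h}\|^2:\ v_0^Tu+\eta_0(gh)=1\big\}.\tag{2.3}$$

It satisfies $m\lesssim\tilde I_n\lesssim n$.

We say that likelihood inference is *standard* at $(\theta_0,\eta_0)$ if two things hold. First, with probability tending to one, the maximizer $(\hat\theta,\hat\eta)$ of (1.1) is unique, $\hat\eta$ is carried by $Z_1,\dots,Z_m$, and $\mathbb M_n$ is twice continuously differentiable on $B_n=\{\beta:|\beta-\beta_0|\le\tilde I_n^{-1/2}\log n\}$. Second,

$$\tilde I_n^{1/2}(\hat\beta-\beta_0)\rightsquigarrow N(0,1),\qquad\sup_{\beta\in B_n}\Big|\frac{\mathbb M_n''(\beta)}{\tilde I_n}+1\Big|\xrightarrow{P}0.\tag{2.4}$$

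By Taylor's theorem this implies (1.2). Hence the likelihood ratio interval and the Wald interval based on $-\mathbb M_n''(\hat\beta)$ both have the nominal asymptotic coverage. It also implies that $-2(\mathbb M_n(\hat\beta+h_n)-\mathbb M_n(\hat\beta))/h_n^2$ is ratio-consistent for $\tilde I_n$ for all non-zero steps $h_n=O_P(\tilde I_n^{-1/2})$. In particular, the step $n^{-1/2}$ always works.

To give a meaning to 'almost every' we use random perturbations, in the spirit of Hunt *et al.* (1992). Let $\phi_1,\phi_2,\dots$ be the non-constant products of Legendre polynomials, orthonormal in $L_2(\mu)$ and ordered by total degree. Then $\|\phi_j\|_\infty\lesssim\sqrt j$. Take any $\eta_*$ with a density bounded away from zero and infinity, any $s\ge2$, and any $\kappa>0$ such that $\kappa\sum j^{-s}\|\phi_j\|_\infty<\inf d\eta_*/d\mu$. A *perturbation measure of order $s$* is the law $\mathsf Q$ of $(\theta,\eta)$, where $\theta$ is uniform on $\Theta$ and

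$$d\eta=d\eta_*+\kappa\sum_{j\ge1}j^{-s}U_j\phi_j\,d\mu .$$

Here the $U_j$ are uniform on $[-1,1]$ and all variables are independent. Such measures exist around every $\eta_*$, and $\kappa$ may be arbitrarily small.

**Theorem 2.1.** *Suppose that Conditions A and B hold. There is a constant $C$, depending only on $d$, $k$ and $s$, with the following property. For every perturbation measure $\mathsf Q$ of order $s$ and $\mathsf Q$-almost every $(\theta_0,\eta_0)$, likelihood inference is standard along every sequence with $L_n^C\le m\le n$.*

For much larger complete samples the proof shows that there are no exceptional parameters.

**Proposition 2.2.** *Suppose that Conditions A and B hold. There is a constant $C$, depending only on $d$ and $k$, such that likelihood inference is standard at every admissible parameter if $\sqrt n\,L_n^C\le m\le n$.*

Condition B can usually be verified by the following lemma. In case (i) Theorem 2.1 requires only that $m$ exceed a power of $\log n$. In case (ii) any positive power of $n$ suffices.

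**Lemma 2.3.** *(i) Suppose that the functions $(\theta,z)\mapsto\log p_\theta(y|z)$ extend holomorphically to a fixed complex neighbourhood of $\Theta\times\mathcal Z$, on which their oscillation is at most $T(y)$. Suppose that $\sup_{\theta,z}\int e^{T^\gamma}p_\theta(\cdot|z)\,d\nu<\infty$ for some $0<\gamma\le1$. Then Condition B holds with $L_n\lesssim(\log n)^{3/\gamma}$.*

*(ii) Suppose that every derivative of positive order of $\log p_\theta(y|z)$ in $(\theta,z)$ is bounded, uniformly in $y$. Then Condition B holds with $L_n=n^{o(1)}$.*

**Proof.** (i) Take $\mathcal Y_L=\{T\le L^{1/3}\}$. By Cauchy's estimates the first two derivatives of $\log p_\theta$ are bounded by a multiple of $T$. For large $L$ this gives the first two inequalities in (2.1), and also (2.2) with $\varepsilon_L=\exp(-L^{\gamma/3}/2)$. Let $\tilde p$ be the Chebyshev expansion of $p$ truncated at total degree $L$. Since $|p/p_*|\le e^T$ on the complex neighbourhood, its coefficients of degree $j$ are $O(p_*e^{T-cj})$ for some $c>0$. Derivatives of Chebyshev polynomials grow polynomially in the degree, so the third inequality follows.

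(ii) Take $\mathcal Y_L$ to be the whole sample space. The Chebyshev coefficients of $p/p_*$ now decrease faster than any power, uniformly in $y$. □

We have not tried to optimize the exponent $C$, and the value given by the proof is large. The results concern one real parameter at a time.

## 3. Expansion of the likelihood

Fix an admissible parameter, and write $L=L_n$ and $\varepsilon=\varepsilon_L$. Let $\phi=(\phi_1,\dots,\phi_K)^T$ collect the $\phi_j$ of degree at most $L$. To $(\theta,\eta)$ we attach the vector

$$\xi=(\theta,a)\in\mathbb R^q,\qquad a=\eta\phi,\qquad q=d+K.$$

For $L\ge\deg g$ we have $\beta=\beta_0+v^T(\xi-\xi_0)$, where $v=(v_0,\mu(g\phi))\ne0$. Define

$$G(\xi)(y)=1_{\mathcal Y_L}(y)\int\tilde p_\theta(y|z)\big(1+a^T\phi(z)\big)\,d\mu(z).$$

On $\mathcal Y_L$ this equals $\int\tilde p_\theta\,d\eta$ whenever $a=\eta\phi$. The map $G$ is a polynomial of degree at most $L+1$ and is affine in $a$. Its values lie in the span $E$ of the coefficient functions of $1_{\mathcal Y_L}\tilde p$. This space has dimension at most $(L+1)^{d+k}$, and each of its elements is bounded by a multiple of $p_*$. After removing a null set from $\mathcal Y_L$, we obtain a Euclidean norm on $E$ by setting

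$$|x|^2=\frac nm\int\frac{x^2}{p_0}\,d\nu .\tag{3.1}$$

Given any Euclidean norm on $E$, let $F(\xi)=(\xi,G(\xi))\in\mathbb R^q\times E$ and $A=DF(\xi_0)$. For $0<\rho\le1$, we call $\xi_0$ *$\rho$-flat* if there is a twice continuously differentiable map $\zeta:\{t\in\mathbb R^q:|At|<\rho\}\to\mathbb R^q$ such that

$$\zeta(0)=\xi_0,\qquad D\zeta(0)=I,\qquad v^T\zeta(t)=v^T(\xi_0+t),\tag{3.2}$$

$$\big|D^2(F\circ\zeta)(t)[u_1,u_2]\big|\le|Au_1|\,|Au_2|/\rho,\tag{3.3}$$

$$\text{every }\xi\text{ with }|F(\xi)-F(\xi_0)|<\rho/4\text{ is in the range of }\zeta.\tag{3.4}$$

**Theorem 3.1.** *Suppose that Conditions A and B hold. Suppose that, for all large $n$, the point $\xi_0$ is $\rho_n$-flat for a Euclidean norm on $E$ that is equivalent to (3.1) with constants independent of $n$. There is a constant $c_0$, depending only on $d$ and $k$, such that likelihood inference is standard if $\rho_n\sqrt m\ge L^{c_0}$.*

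Set $\delta=(\rho_n\sqrt m)^{-1}$, so that $n\varepsilon\le m^{-1/2}\le\delta\le L^{-c_0}$. We write $O^*(x)$ for a quantity that is bounded by $L^cx$ with probability tending to one, uniformly in its arguments, where $c$ depends only on $d$ and $k$. Since $L\to\infty$, this notation absorbs constants and factors $O_P(1)$. Only finitely many exponents $c$ occur, and $c_0$ is chosen last, so that every term $O^*(\delta)$ tends to zero.

We start with some estimates. By (2.2), all $Y_j$ are in $\mathcal Y_L$ with probability at least $1-n\varepsilon$. On $\mathcal Y_L$,

$$\frac{p_{\theta,\eta}}{p_0}=1+r_\xi+e_{\theta,\eta},\qquad r_\xi=\frac{G(\xi)-G(\xi_0)}{p_0},$$

where $p_0e_{\theta,\eta}=\int(p_\theta-\tilde p_\theta)\,d\eta-\int(p_{\theta_0}-\tilde p_{\theta_0})\,d\eta_0$. Thus $|e_{\theta,\eta}|\le2\varepsilon$. For $|\xi-\xi_0|\le1/L$,

$$\|D^jr_\xi\|_\infty=O^*(1)\quad(j=1,2),\qquad P_0D^jr_\xi=O^*(\varepsilon)\quad(j=0,1,2).\tag{3.5}$$

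The first bound holds because $\sup|\phi|=O^*(1)$, $|\partial^\alpha_\theta\tilde p_\theta|\lesssim Lp_{\theta_0}$ by (2.1), and $p_{\theta_0,\mu}\lesssim p_0$. For the second, note that $\int_{\mathcal Y_L}\tilde p_\theta(y|z)\,d\nu(y)-1$ is a polynomial of degree at most $L$ that is bounded by $2\varepsilon$ on $\Theta\times\mathcal Z$. By Markov's inequality for polynomials, its first two derivatives are $O^*(\varepsilon)$.

Next, uniformly over $r$ in the linear space $E/p_0$,

$$\sum_j\big(r(Y_j)-P_0r\big)=O^*(\sqrt n\|r\|),\qquad\sum_jr^2(Y_j)=O^*(n\|r\|^2),\tag{3.6}$$

$$\sum_jr^2(Y_j)=n\|r\|^2+O^*(m^{-1/2})\big(n\|r\|^2+m\|r\|_\infty^2\big).\tag{3.7}$$

For (3.6), expand $r$ in an orthonormal basis and use the inequalities of Cauchy–Schwarz and Markov. For (3.7), use the norm $\max(\sqrt n\|r\|,\sqrt m\|r\|_\infty)$. By Auerbach's lemma there is a basis $(r_i)$ of unit vectors whose coordinate functionals have norm one. Each sum $\sum_jr_ir_l(Y_j)$ has variance at most $n\|r_i\|^2\|r_l\|_\infty^2\le1/m$, and there are $O^*(1)$ such sums.

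The covariance matrix $\Sigma$ of $\phi(Z_1)$ has eigenvalues bounded away from zero and infinity, because $\eta_0$ is admissible. By Chebyshev's inequality, the sample mean $\bar a$ and sample covariance $\hat\Sigma$ of the $\phi(Z_i)$ satisfy

$$\bar a-a_0=O^*(m^{-1/2}),\qquad\hat\Sigma-\Sigma=O^*(m^{-1/2}).\tag{3.8}$$

With $w_i=\eta\{Z_i\}$, the log-likelihood is, up to a constant, $\Lambda=\Lambda_1+\Lambda_2+\Lambda_3$, where

$$\Lambda_1=\sum_i\log\frac{f_\theta}{f_{\theta_0}}(X_i|Z_i),\qquad\Lambda_2=\sum_i\log(mw_i),\qquad\Lambda_3=\sum_j\log\frac{p_{\theta,\eta}}{p_0}(Y_j).$$

We now introduce local coordinates. Define a positive definite matrix $\mathcal I$ and a number $\sigma>0$ by

$$u^T\mathcal Iu=m\,u_\theta^TJu_\theta+m\,u_a^T\Sigma^{-1}u_a+n\|Dr_{\xi_0}u\|^2,\qquad\sigma^2=v^T\mathcal I^{-1}v,$$

for $u=(u_\theta,u_a)$. Choose a matrix $T$ with $T^T\mathcal IT=I$ and $v^TT=(\sigma,0,\dots,0)$, and set $\xi(t)=\zeta(Tt)$. By (3.2), the value of $\beta$ at $\xi(t)$ is exactly $\beta_0+\sigma t_1$. Consider

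$$\Phi(t)=\big(\sqrt m(\xi(t)-\xi_0),\ \sqrt n\,r_{\xi(t)}\big),$$

with squared norm $u_\theta^TJu_\theta+u_a^T\Sigma^{-1}u_a+\|r\|^2$ for its values $(u,r)$. Since $u^T\mathcal Iu\asymp m|Au|^2$, this map is defined on a ball with radius of order $1/\delta$. By (3.2) and (3.3),

$$\Phi(0)=0,\qquad D\Phi(0)\text{ is an isometry},\qquad\|D^2\Phi(t)\|_{\rm op}\lesssim\delta.\tag{3.9}$$

Let $\mathcal B$ be the space of $b\in\mathbb R^m$ with $\sum b_i=0$ and $\sum b_i\phi(Z_i)=0$. Every vector of weights with $\sum w_i=1$ and $\sum w_i\phi(Z_i)=a$ can be written uniquely as

$$w_i=\frac{1+\gamma_i}m,\qquad\gamma_i=(a-\bar a)^T\hat\Sigma^{-1}\big(\phi(Z_i)-\bar a\big)+b_i,\qquad b\in\mathcal B.\tag{3.10}$$

The two parts of $\gamma$ are orthogonal, so $|\gamma|^2=m(a-\bar a)^T\hat\Sigma^{-1}(a-\bar a)+|b|^2$. Taking $(\theta,a)=\xi(t)$ and $\eta=\sum w_i\delta_{Z_i}$, we view $\Lambda$ as a function of $(t,b)$ on the open convex set

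$$\Omega_R=\big\{(t,b)\in\mathbb R^q\times\mathcal B:\ |t|<R,\ \max_i|b_i|<R/\sqrt m\big\}.$$

**Lemma 3.2.** *Let $R=L^c$, with $c$ depending only on $d$ and $k$. With probability tending to one, every point of $\Omega_R$ defines a parameter. There is a random vector $W$, with $W_1\rightsquigarrow N(0,1)$, such that on $\Omega_R$*

$$\Lambda=O^*(1),\qquad D\Lambda(t,b)=(W-t,-b)+O^*(\delta),\qquad D^2\Lambda(t,b)=-I+O^*(\delta).$$

**Proof.** On $\Omega_R$, both $|\xi-\xi_0|$ and $\max|\gamma_i|$ are $O^*(m^{-1/2})$. This gives the first assertion. Moreover, $|\gamma|$ and $\sqrt n\|r\|$ are $O^*(1)$, where $r=r_{\xi(t)}$.

Let primes denote derivatives along a line with unit direction $(t',b')$. By (3.9),

$$\sqrt m|\xi'|+\sqrt n\|r'\|\lesssim1,\qquad\sqrt m|\xi''|+\sqrt n\|r''\|\lesssim\delta.$$

By (3.5), the supremum norms of $r$, $r'$ and $r''$ are $O^*(m^{-1/2})$.

By Condition A, the gradient of $\Lambda_1$ in $\theta$ is $O^*(\sqrt m)$ and its Hessian is $-mJ+O^*(\sqrt m)$. Hence

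$$\Lambda_1''=-m\,\theta'^TJ\theta'+O^*(\delta).$$

Since $\sum\gamma_i''=0$ and $|\gamma''|\lesssim\delta$, we have by (3.8)

$$\Lambda_2''=-\sum_i\frac{\gamma_i''\gamma_i}{1+\gamma_i}-\sum_i\frac{\gamma_i'^2}{(1+\gamma_i)^2}=-m\,a'^T\Sigma^{-1}a'-|b'|^2+O^*(\delta).$$

The sums $\sum|w_i'|$ and $\sum|w_i''|$ are bounded, so by (2.1) the error $e_{\theta,\eta}$ and its first two derivatives are $O^*(\varepsilon)$. Omitting it changes $\Lambda_3$, $\Lambda_3'$ and $\Lambda_3''$ by $O^*(n\varepsilon)$. Thus

$$\Lambda_3''=\sum_j\Big(r''-\frac{r''r}{1+r}-\frac{r'^2}{(1+r)^2}\Big)(Y_j)+O^*(\delta)=-n\|r'\|^2+O^*(\delta).$$

Here we used (3.5) and (3.6) for the first term, the Cauchy–Schwarz inequality and (3.6) for the second, and (3.7) for the third. Adding the three derivatives gives $\Lambda''=-|\Phi'|^2-|b'|^2+O^*(\delta)$, which is $-1+O^*(\delta)$ by (3.9). This proves the assertion on $D^2\Lambda$.

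At $(t,b)=(0,0)$ we have $\theta=\theta_0$ and $r=0$, so that $\Lambda=O^*(1)$. At this point $\Lambda_2'=-\sum\gamma_i'\gamma_i+O^*(\delta)$. It follows that $\Lambda'=W^Tt'+O^*(\delta)$, where $W$ is defined by

$$W^Tt'=\sum_i\Big(\dot\ell_0(X_i,Z_i)^T\theta'+(\phi(Z_i)-a_0)^T\Sigma^{-1}a'\Big)+\sum_j\big(r'(Y_j)-P_0r'\big).$$

This is a sum of independent centred variables. Because $E(\dot\ell_0|Z)=0$, its variance is $|t'|^2-n(P_0r')^2=|t'|^2-o(1)$. The sum of the third absolute moments is $O^*(m^{-1/2})$. Hence $|W|=O^*(1)$, and $W_1\rightsquigarrow N(0,1)$ by Lyapunov's theorem. The assertions on $D\Lambda$ and $\Lambda$ follow by integration from the origin. □

The likelihood is upper semi-continuous on the parameter set, which is compact for the weak topology. Therefore maximizers exist, also for a fixed attainable value of $\beta$.

**Lemma 3.3.** *There is a constant $c$, depending only on $d$ and $k$, such that the following holds for $R=L^c$ with probability tending to one. Every maximizer of the likelihood, either unrestricted or subject to $\beta=\beta_0+\sigma\tau$ for some $|\tau|\le2L$, corresponds to a point of $\Omega_R$.*

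**Proof.** Apply Lemma 3.2 with $R=L^2$ at $t=(\tau,0,\dots,0)$ and $b=0$. This shows that every such maximizer $(\theta,\eta)$ has $\Lambda\ge-O^*(1)$.

We first bound the three parts of $\Lambda$ from above, over the whole parameter set. By Condition A, Taylor's theorem and the uniform law of large numbers, $\Lambda_1\le L-c_1m|\theta-\theta_0|^2$ for some $c_1>0$, with probability tending to one. By concavity, $\Lambda_2\le0$.

For $\Lambda_3$, give $E$ the norm $\sup|x|/p_*$. The values of $G$ on the parameter set lie in a ball of radius $2e^L$. They therefore contain a $1/n$-net with at most $(1+4ne^L)^{\dim E}$ elements. By (2.1), each density $p_{\theta,\eta}$ is bounded on $\mathcal Y_L$ by $1+3/n$ times the density of a parameter in the net. Each likelihood ratio in the net has mean one. Markov's inequality and a union bound give $\sup\Lambda_3\le O^*(1)$, since $\log n\le L$.

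Consequently, each of $\Lambda_1,\Lambda_2,\Lambda_3$ is at least $-O^*(1)$ at a maximizer. The first bound gives $\theta-\theta_0=O^*(m^{-1/2})$. The number $-\Lambda_2/m$ is the Kullback–Leibler divergence between the empirical distribution of the $Z_i$ and $\eta$. So $a-a_0=O^*(m^{-1/2})$ by Pinsker's inequality and (3.8). Then $\|r_\xi\|_\infty=O^*(m^{-1/2})$. Using $\log(1+x)\le x-x^2/3$ for small $x$, and (3.5)–(3.7), we find

$$-O^*(1)\le\Lambda_3\le O^*(\sqrt n\|r_\xi\|)-\tfrac14n\|r_\xi\|^2+O^*(1).$$

Hence $\sqrt n\|r_\xi\|=O^*(1)$, and $|F(\xi)-F(\xi_0)|=O^*(m^{-1/2})<\rho_n/4$. By (3.4), $\xi=\xi(t)$ for some $t$. By (3.3), $|F(\xi)-F(\xi_0)|\ge|ATt|/2$, so that $|t|=O^*(1)$.

It remains to control $\eta$. For its value of $\theta$, it maximizes $\Lambda-\lambda\,\eta g$ over all probability measures, for some real $\lambda$. If there is no restriction, or if $g$ is constant, take $\lambda=0$. Otherwise, the maximum of $\Lambda$ for a given value of $\eta g$ is a finite concave function on $(\min g,\max g)$. The actual value of $\eta g$ lies in this interval, because $\eta$ charges every $Z_i$, and we take $\lambda$ to be a supergradient there. Set

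$$\Psi(z)=\frac1m\sum_j\Big(\frac{p_\theta(Y_j|z)}{p_{\theta,\eta}(Y_j)}-1\Big)-\frac\lambda m\big(g(z)-\eta g\big).$$

Differentiation in the direction of a point mass at $z$ gives $\sum_i1\{z=Z_i\}/(mw_i)-1+\Psi(z)\le0$. The left-hand side has integral zero under $\eta$. Therefore

$$\Psi(Z_i)=1-\frac1{mw_i},\qquad\Psi=1\quad\eta\text{-almost everywhere off }\{Z_1,\dots,Z_m\}.\tag{3.11}$$

Now $\sum(mw_i-1-\log mw_i)\le-\Lambda_2=O^*(1)$. Thus all but $O^*(1)$ of the indices have $mw_i\in[\frac12,2]$, and the sum of $\Psi^2(Z_i)$ over these indices is $O^*(1)$.

For polynomials $h$ of degree at most $L$ we have $\|h\|_\infty^2=O^*(\mu h^2)$, and $\sum_ih^2(Z_i)\gtrsim m\,\mu h^2$ by (3.8). The latter inequality therefore survives the removal of any $O^*(1)$ indices. By (2.1), $\Psi$ is uniformly within $n\varepsilon/m$ of such a polynomial. We conclude that $\|\Psi\|_\infty=O^*(m^{-1/2})$.

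By (3.11), $\eta$ is then carried by the $Z_i$, and $\max|\gamma_i|=O^*(m^{-1/2})$. By (3.10) the same bound holds for $\max|b_i|$. □

**Proof of Theorem 3.1.** Take $R$ as in Lemma 3.3. By Lemma 3.2, $\Lambda$ is strictly concave on $\Omega_R$. So the maximum likelihood estimator is its unique stationary point, and

$$(\hat\beta-\beta_0)/\sigma=W_1+O^*(\delta)\rightsquigarrow N(0,1).$$

Similarly, for $|\tau|<2L$ the restricted maximizer is the unique stationary point in the slice $\{t_1=\tau\}$. By the implicit function theorem, the profile log-likelihood is twice continuously differentiable, with

$$\sigma^2\,\mathbb M_n''(\beta_0+\sigma\tau)=1\big/\big[(D^2\Lambda)^{-1}\big]_{11}=-1+O^*(\delta).$$

Since $L\ge\log n$, it now suffices to show that $\sigma^2\tilde I_n\to1$.

Given $(u,h)$ as in (2.3), let $\bar u=(u,\eta_0(h\phi))$. Then $v^T\bar u=1$. On $\mathcal Y_L$, the function $Dr_{\xi_0}\bar u$ is $S_{u,h}$ with $\tilde p$ in place of $p$ under the integral. By (2.1) on $\mathcal Y_L$, and by Jensen's inequality and (2.2) on its complement,

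$$n\|S_{u,h}-Dr_{\xi_0}\bar u\|^2\lesssim n\varepsilon\,(|u|^2+\eta_0h^2).$$

This is negligible relative to the first two terms in (2.3). Hence replacing $S_{u,h}$ by $Dr_{\xi_0}\bar u$ changes $\tilde I_n$ by a factor $1+o(1)$. The minimum of $\eta_0h^2$ given $\eta_0(h\phi)=u_a$ is $u_a^T\Sigma^{-1}u_a$. So the modified infimum is $\inf\{\bar u^T\mathcal I\bar u:v^T\bar u=1\}=\sigma^{-2}$. □

The map $(t,b)\mapsto(\theta,w)$ is a local diffeomorphism. Therefore $-1/\mathbb M_n''(\hat\beta)$ is also the usual variance estimate obtained by inverting the Hessian of the log-likelihood in $\theta$ and $m-1$ free weights.

**Proof of Proposition 2.2.** Use the norm (3.1). By (3.5), the second derivative of $F$ is bounded by $1/\rho$ within distance $\rho$ of $\xi_0$, where $\rho=L^{-c}\sqrt{m/n}$ for a suitable $c\ge1$. Since $|u|\le|Au|$, the map $\zeta(t)=\xi_0+t$ satisfies (3.2) and (3.3). If $|F(\xi_0+t)-F(\xi_0)|<\rho/4$, then $|t|<\rho/4$ and $|At|\le\rho/4+|t|^2/(2\rho)<\rho$. This is (3.4). Finally, $\rho\sqrt m=L^{-c}m/\sqrt n$. □

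## 4. Flatness at almost every parameter

The results of this section concern polynomials only. None of the bounds depends on the size of the coefficients.

**Theorem 4.1.** *For every $d$ there is a constant $c$ with the following property. Let $N\ge\max(q,2)$. Let $G$ be a polynomial map of degree at most $N$ from $\mathbb R^q$ into a Euclidean space, affine in its last $q-d$ arguments, and let $v\ne0$. If $\xi_0$ is uniformly distributed on a box with sides at least $1/N$, then $\xi_0$ is $N^{-c}$-flat outside an event of probability at most $N^{-3}$.*

The proof uses two lemmas. The first is a version for boxes of the slow growth of derivatives proved for Gaussian inputs by Kelley and Meka (2021, Lemma 1.6), who build on an inequality of Kane (2014). In this lemma tensors carry the Hilbert–Schmidt norm.

**Lemma 4.2.** *Let $P\not\equiv0$ be a polynomial map of degree at most $N$ from $\mathbb R^q$ into a Euclidean space. Let $\xi_0$ be uniform on a box with sides at least $l$, and let $\lambda>0$. With probability at least $1-4q^{3/2}N^3/(l\lambda)$, we have $P(\xi_0)\ne0$ and*

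$$|P(\xi)-P(\xi_0)|\le\tfrac13|P(\xi_0)|,\qquad|DP(\xi)|\le2\lambda|P(\xi)|,\qquad\text{whenever }|\xi-\xi_0|\le\frac1{4\lambda}.$$

**Proof.** First let $P$ be a scalar polynomial of one variable, with roots $x_j$. Then $|P'/P|\le\sum|x-x_j|^{-1}$. So the set $\{|P'|>\lambda|P|\}$ has length at most $2N^2/\lambda$.

Next let $P$ be vector-valued, and let $\Gamma$ be a standard normal vector. If $|P'(x)|>\lambda|P(x)|$, then by symmetry $|\Gamma^TP'(x)|>\lambda|\Gamma^TP(x)|$ with probability at least $\frac12$. By Fubini's theorem the set $\{|P'|>\lambda|P|\}$ has length at most $4N^2/\lambda$.

In the general case, apply this with $\lambda/\sqrt q$ in place of $\lambda$ to each of $P,DP,\dots,D^{N-1}P$, along each coordinate. Outside an event of the stated probability, $|D^{j+1}P(\xi_0)|\le\lambda|D^jP(\xi_0)|$ for all $j$. Then $|D^jP(\xi_0)|\le\lambda^j|P(\xi_0)|$, and in particular $P(\xi_0)\ne0$. On the given ball, Taylor's formula yields $|P(\xi)-P(\xi_0)|\le(e^{1/4}-1)|P(\xi_0)|$ and $|DP(\xi)|\le\lambda e^{1/4}|P(\xi_0)|$. □

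The second lemma excludes nearby sheets. A non-vanishing Jacobian gives injectivity only on a ball whose radius depends on the coefficients, so a different argument is needed. The idea is that, away from a hypersurface, one nearby preimage would generate a chain of more preimages than Bézout's theorem allows. This is reminiscent of the theorem of Newman (1931) that a non-trivial periodic transformation cannot have uniformly small orbits.

Define the degree of a complex affine variety as the sum of the degrees of its irreducible components. We use three facts from Heintz (1983). First, $\deg(V\cap V')\le\deg V\deg V'$. Second, the closure of a linear image of $V$ has degree at most $\deg V$. Third, $V$ is the common zero set of polynomials of degree at most $\deg V$.

**Lemma 4.3.** *Let $H:\mathbb R^q\to\mathbb R^q$ be a polynomial in $\xi=(\theta,a)$, with $\theta\in\mathbb R^d$, that is affine in $a$ and has $\det DH\not\equiv0$. Suppose that its degree is at most $N$, where $N\ge\max(q,2)$, and put $\Delta=5N^2(2N^2)^d$. For every $r_0>0$ there is a real polynomial $R\not\equiv0$ of degree at most $\Delta$ with the following property. If $R$ has no zero within distance $\Delta r_0$ of a point $\xi_0$, then $H$ is injective on the open ball of radius $r_0$ around $\xi_0$.*

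**Proof.** Some maximal minor $\omega(\theta)$ of the matrix $\partial H/\partial a$ is not identically zero. Consider the system $H(\xi')=H(\xi)$ at points with $\omega(\theta')\ne0$. By Cramer's rule, the equations belonging to this minor give $a'=\alpha(\xi,\theta')/\omega(\theta')$, where $\alpha$ and $\omega$ have degree at most $N^2$. Substitute this in the other $d$ equations and multiply by $\omega(\theta')$. We obtain $d$ polynomial equations

$$\mathcal E(\xi,\theta')=0$$

of degree at most $2N^2$. At a solution, $\partial\mathcal E/\partial\theta'$ is $\omega(\theta')$ times a Schur complement in $DH(\xi')$. It is therefore non-singular if $\det DH(\xi')\ne0$. Put $n_0=(2N^2)^d$.

Call a pair of real points $\xi\ne\xi'$ a *collision* if $H(\xi)=H(\xi')$ and $\omega\det DH$ is non-zero at both. For a collision we have $\theta'\ne\theta$, and $(\xi,\theta')$ is a smooth point, of local dimension $q$, of the variety $\{\mathcal E=0\}\subset\mathbb C^{q+d}$. Let $V$ be the union of the irreducible components that contain such a point. These components have dimension $q$, and $\deg V\le n_0$.

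Pick one collision for each component. Choose a linear form $\ell$ on $\mathbb R^d$ and a number $r\in[2r_0,3r_0]$ such that $\ell(\theta'-\theta)\ne0$ and $|\xi'-\xi|\ne r$ for each of these finitely many collisions. After substitution of $a'$, the expression

$$S(\xi,\theta')=\ell(\theta'-\theta)\,\omega(\theta')^2\big(|\xi'-\xi|^2-r^2\big)$$

is a polynomial of degree at most $3N^2$, and it vanishes identically on no component of $V$. Hence $V\cap\{S=0\}$ has dimension less than $q$ and degree at most $3N^2n_0$. Its projection on the $\xi$-space lies in the zero set of a polynomial $R_0\not\equiv0$ of at most this degree. We need this only at real points, so we may take $R_0$ real by passing to its real or imaginary part. Set $R=R_0\,\omega\det DH$.

Suppose that $R$ has no zero within distance $\Delta r_0$ of $\xi_0$, and note that $\Delta r_0\ge(n_0+2)r$. Any two distinct points of this region with the same image form a collision. Since $R_0(\xi)\ne0$, they satisfy

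$$\ell(\theta'-\theta)\ne0,\qquad|\xi'-\xi|\ne r.\tag{4.1}$$

Let $B$ be the open ball of radius $(n_0+1)r$ around $\xi_0$. Let $U$ be the set of $\xi\in B$ for which there exists $\xi'$ with

$$H(\xi')=H(\xi),\qquad|\xi'-\xi|<r,\qquad\ell(\theta'-\theta)>0.$$

The set $U$ is open, by the inverse function theorem at $\xi'$. It is also closed in $B$. Indeed, let $\xi_i\in U$ tend to $\xi\in B$, and let the partners $\xi_i'$ tend to $\xi'$ along a subsequence. Then $\xi'\ne\xi$, because $H$ is injective near $\xi$. By (4.1), both inequalities remain strict in the limit. Thus $U=B$ or $U$ is empty.

If $U=B$, we can construct successively points $\xi_0,\xi_1,\dots,\xi_{n_0}$ in $B$ that have the same image and strictly increasing values $\ell(\theta_i)$. These give $n_0+1$ isolated solutions of $\mathcal E(\xi_0,\cdot)=0$, contradicting Bézout's inequality. So $U$ is empty.

Finally, suppose that two distinct points at distance less than $r_0$ from $\xi_0$ have the same image. They are less than $r$ apart, so by (4.1) one of them belongs to $U$. This is impossible. □

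**Proof of Theorem 4.1.** Let $\Pi(\xi)$ be the orthogonal projection on the range of $DF(\xi)$. Let $e=(v,0)$, so that $e^TF(\xi)=v^T\xi$. Then $\Pi e$ never vanishes, because $DF^Te=v$. We can write $\Pi=P/\det(DF^TDF)$, where numerator and denominator are polynomials of degree at most $2N^2$.

Apply Lemma 4.2 to $P$, to $Pe$ and to the determinant, with $\lambda$ a sufficiently large power of $N$. Outside an event of probability $N^{-3}/2$, the following holds within distance $1/(4\lambda)$ of $\xi_0$. The norm $|\Pi e|$ varies by a factor of at most 4, and the derivatives in a direction $u$ satisfy

$$\|\partial_u\Pi\|_{\rm op}\le4\sqrt q\,\lambda|u|,\qquad|\partial_u\Pi\,e|\le4\lambda|u|\,|\Pi e|.\tag{4.2}$$

Put $\lambda_1=20\sqrt q\,\lambda$ and $l=1/(20\sqrt q\,\lambda_1)$. Partition the box into cells with sides between $l/2$ and $l$. Let $\bar\xi$ be the centre of the cell containing $\xi_0$, and write $\bar\Pi=\Pi(\bar\xi)$ and $\bar e=\bar\Pi e$. Define, for $i=0,1$,

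$$S_0=\bar\Pi,\qquad S_1=\bar\Pi+\frac{\bar e(e-\bar e)^T}{|\bar e|^2},\qquad H_i=S_iF,\qquad M_i(\xi)=I+(S_i-I)\Pi(\xi).$$

The maps $H_i$ take values in the range of $\bar\Pi$, which has dimension $q$. Direct calculation gives

$$DH_i=M_i\,DF,\qquad M_i(\bar\xi)=I,\qquad\bar e^TH_1(\xi)=v^T\xi.\tag{4.3}$$

Both $I-S_0$ and $I-S_1+\bar ee^T/|\bar e|^2$ are orthogonal projections. So (4.2) yields

$$\|\partial_uM_i\|_{\rm op}\le(4\sqrt q+16)\lambda|u|\le\lambda_1|u|.$$

For $r_0\le1/(20\lambda_1)$, it follows that $\|M_i-I\|_{\rm op}\le1/10$ on the open ball $B_0$ of radius $r_0$ around $\xi_0$. Hence, on $B_0$,

$$0.9|u|\le0.9|DF\,u|\le|DH_i\,u|\le1.1|DF\,u|.\tag{4.4}$$

Given the cell, $\xi_0$ is uniform on it and the $H_i$ are fixed polynomials. They are affine in $a$, and their Jacobians do not vanish at $\bar\xi$. Let $R_i$ be the polynomials supplied by Lemma 4.3. Apply Lemma 4.2 to these on the cell, with $1/(4\Delta r_0)$ in place of $\lambda$. We find that both $H_i$ are injective on $B_0$, outside a further event of probability at most $64q^{3/2}\Delta^4r_0/l$. This is at most $N^{-3}/2$ if $r_0=2N^{-c}$ and $c=c(d)$ is large enough. Put $\rho=r_0/2$.

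By (4.4), every segment of length less than $0.9r_0$ starting at $H_i(\xi_0)$ lifts under $H_i$ to a path in $B_0$ starting at $\xi_0$. We may therefore define, for $|At|<\rho$,

$$\zeta(t)=(H_1|_{B_0})^{-1}\big(H_1(\xi_0)+DH_1(\xi_0)t\big).$$

Then (3.2) follows from (4.3). Also by (4.3),

$$D(F\circ\zeta)(t)u=M_1(\zeta(t))^{-1}M_1(\xi_0)Au.$$

In particular, $|D\zeta(t)u|\le\frac{11}9|Au|$. Differentiating once more, we bound the left-hand side of (3.3) by $2\lambda_1|Au_1||Au_2|$. Since $2\lambda_1\le1/\rho$, this proves (3.3).

Finally, let $|F(\xi)-F(\xi_0)|<\rho/4$. Then $\xi\in B_0$, and $|H_0(\xi)-H_0(\xi_0)|<\rho/4$ because $S_0$ is an orthogonal projection. Lift the segment from $H_0(\xi_0)$ to $H_0(\xi)$. As $H_0$ is injective on $B_0$, the lifted path ends at $\xi$. By (4.4), its image under $H_1$ has length less than $\frac{11}{36}\rho$. So $H_1(\xi)-H_1(\xi_0)=DH_1(\xi_0)t$ for some $t$ with $|At|<\rho$. This means that $\xi=\zeta(t)$, which proves (3.4). □

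**Proof of Theorem 2.1.** For each large $L$, partition $\Theta$ into boxes with sides between $1/(2L)$ and $1/L$. For the box with centre $\bar\theta$, equip $E$ with the $L+1$ norms

$$|x|_j^2=e^j\int\frac{x^2}{p_{\bar\theta,\mu}}\,d\nu,\qquad j=0,1,\dots,L.$$

Under $\mathsf Q$, and given the box containing $\theta_0$, the map $G$, the vector $v$ and these norms are fixed. The point $\xi_0$ is then uniform on a box with sides at least $\min(1/(2L),2\kappa K^{-s})$. For large $L$, Theorem 4.1 applies with $N=L^{c_1}$, where $c_1\ge1$ depends only on $d$, $k$ and $s$.

Hence $\xi_0$ is $L^{-cc_1}$-flat for all these norms, outside an event of probability at most $(L+1)L^{-3}$. By the Borel–Cantelli lemma, almost every parameter has this property for all large $L$. The null set does not depend on the sample sizes.

Given $(m,n)$, take $L=L_n$ and $j=\lfloor\log(n/m)\rfloor\le L$. By (2.1) and admissibility, $p_{\bar\theta,\mu}\asymp p_0$ on $\mathcal Y_L$. So $|\cdot|_j$ is equivalent to (3.1), with constants independent of $n$. Theorem 3.1 applies if $m\ge L^{2(c_0+cc_1)}$. □

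## 5. Logistic regression with a missing covariate

In the prospective model of Roeder *et al.* (1996), as parametrized by Murphy and van der Vaart (1999, Section 6), an observation $y=(y_1,y_2)$ consists of a disease indicator and a surrogate for the covariate $Z$. The kernels are

$$f_\theta(y|z)=p_\theta(y|z)=\frac{\exp\big(y_1(\gamma+\beta e^z)\big)}{1+\exp(\gamma+\beta e^z)}\ \frac1\sigma\varphi\Big(\frac{y_2-\alpha_0-\alpha_1z}\sigma\Big),$$

where $\varphi$ is the standard normal density. Let $\theta=(\beta,\alpha_0,\alpha_1,\gamma,\sigma)$ range over a compact box in $\mathbb R^4\times(0,\infty)$. Let $z$ range over a compact interval, which we map affinely onto $[-1,1]$.

Condition A holds, since the complete data follow a logistic and a normal linear regression on bounded, non-degenerate covariates. The logarithm of the kernel is holomorphic on a fixed complex neighbourhood, with oscillation at most a multiple of $1+y_2^2$. So Lemma 2.3(i) applies with exponent $\frac12$, and $L_n\lesssim(\log n)^6$.

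Consequently, (1.2) holds at almost every parameter once the number of validated subjects exceeds a power of $\log n$. It holds at every admissible parameter once this number exceeds $\sqrt n$ times a power of $\log n$. The earlier results need $m\asymp n$, although they allow more general $\eta_0$. Our verification does not require any study of the score operator.

Condition B is verified in the same way for logistic, Poisson and normal regressions with a multivariate random effect, bounded covariates and a fixed cluster size.

## 6. A mixture with zero information

This example shows that every polynomial order between $m$ and $n$ occurs. For $0<r<1$, let $K_r(y)=\sum_{j\in\mathbb Z}r^{|j|}e^{i\pi jy}$ be the Poisson kernel, a density relative to $\nu=\mu$ on $[-1,1]$. Fix $0<\gamma<1$ and $\Theta\subset(0,1)$, and let

$$f_\theta(y|z)=p_\theta(y|z)=(1-\theta)K_r(y-z)+\theta K_{r^\gamma}(y).$$

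Thus $\beta=\theta$ is the weight of a known peak over an unknown, smoother background. Condition A holds, and Lemma 2.3(i) applies with bounded $T$.

In (2.3) we have $u=1$. Substitute $x=(1-(1-\theta_0)h)\,d\eta_0/d\mu$, which ranges over all square-integrable functions with $\mu x=1$. Then $p_0S_{1,h}=K_{r^\gamma}-K_r*x$ and $1+\eta_0h^2\asymp\mu x^2$. Since $p_0\asymp1$, minimization over each Fourier coefficient gives

$$\tilde I_n\asymp\inf_x\big\{m\,\mu x^2+n\,\mu(K_{r^\gamma}-K_r*x)^2\big\}=m+\sum_{j\ne0}\frac{r^{2\gamma|j|}}{1/n+r^{2|j|}/m}\asymp m^\gamma n^{1-\gamma}.$$

For $m=0$ the infimum is zero, so the mixture by itself has zero efficient information. Nevertheless, let $m$ be a sufficiently large power of $\log n$. Then, at almost every parameter, $\hat\theta$ is asymptotically normal around $\theta_0$ with standard deviation $n^{-(1-\gamma)/2}$ up to logarithmic factors, and the observed information estimates this standard deviation consistently.

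## 7. Two counterexamples

The first example shows that Theorem 2.1 needs an exceptional set, and that the factor $\sqrt n$ in Proposition 2.2 cannot be replaced by a smaller power of $n$.

**Proposition 7.1.** *Let $f_\theta(y|z)=p_\theta(y|z)=(1+\theta yz)/2$ for $y=\pm1$ and $|\theta|\le\frac12$. Let $\beta=\theta$ and $(\theta_0,\eta_0)=(0,\mu)$. If $m\to\infty$ and $m/\sqrt n\to0$, then the likelihood ratio statistic is bounded below by a sequence that converges in distribution to $W^2+(U^2-V^2)^+$, for independent standard normal $U,V,W$. In particular, the likelihood ratio interval undercovers.*

**Proof.** The variables $U_n=\sqrt{3/m}\sum X_iZ_i$, $V_n=\sqrt{3/m}\sum Z_i$ and $W_n=n^{-1/2}\sum Y_j$ converge jointly to $(U,V,W)$. For $\theta=0$ the maximum of $\Lambda$ is zero. Take $\theta=s\sqrt{3/m}$, and take weights $w_i$ that are affine in $Z_i$ and give $\eta$ the mean $t/\sqrt{3m}$. Put $x=st\sqrt n/m$. Uniformly for bounded $s$, $t$ and $x$,

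$$2\Lambda=(2sU_n-s^2)-(t-V_n)^2+(2xW_n-x^2)+o_P(1).$$

The choice $s=U_n$, $x=W_n$ makes $t=o_P(1)$ and gives $U_n^2-V_n^2+W_n^2+o_P(1)$. The choice $t=V_n$, $x=W_n$ makes $s=o_P(1)$ and gives $W_n^2+o_P(1)$. Take the larger of the two. □

The second example shows that, for analytic kernels, a power of $\log n$ is the right form of the condition on $m$. We do not know the best exponent.

**Proposition 7.2.** *There is a model with $d=k=1$ that satisfies Condition A and the assumptions of Lemma 2.3(i), and has the following property. For every $0<c<2$ there is a sequence of sample sizes with $m\asymp(\log n)^c$ such that, for every perturbation measure $\mathsf Q$, the convergence $\tilde I_n^{1/2}(\hat\theta-\theta_0)\rightsquigarrow N(0,1)$ fails on a set of positive $\mathsf Q$-measure.*

**Proof.** Let $\Theta=[0,1]$, and let $X$ be $N(\theta,1)$ and independent of $Z$. Put $\omega_l=2^{l!}$ and $\psi_l=\phi_l/\sqrt{2l+1}$, so that $|\psi_l|\le1$. For $y=(l,\pm1)$ with $l\ge1$, let

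$$p_\theta(y|z)=2^{-l}\Big(\tfrac12\pm\tfrac18e^{-\omega_l}\big(\cos\omega_l\theta+\psi_l(z)\big)\Big).$$

On a fixed complex neighbourhood we have $|\cos\omega_l\theta|\le e^{\omega_l}$ and $|\psi_l(z)|\le2^l\le e^{\omega_l}$. So Lemma 2.3(i) applies with bounded $T$. Take $m=\lfloor\omega_i^c\rfloor$ and $n=\lceil m2^ie^{2\omega_i}\rceil$, and let $i\to\infty$.

Keeping only the outcomes with $l=i$ in (2.3), we obtain

$$\tilde I_n\gtrsim m\inf_h\big\{\eta_0h^2+\big(\omega_i\sin\omega_i\theta_0-\eta_0(h\psi_i)\big)^2\big\}\gtrsim m\,\omega_i^2\sin^2\omega_i\theta_0.$$

Hence $\tilde I_n/\omega_i^2\to\infty$ in $\mathsf Q$-measure. If the normal limit held almost everywhere, we would have

$$\int P_{\theta,\eta}\big(|\hat\theta-\theta|<\pi/\omega_i\big)\,d\mathsf Q(\theta,\eta)\to1.\tag{7.1}$$

Now map $\theta$ to $\theta'=\theta+2\pi/\omega_i$, and for $l<i$ map the coordinate $a_l=\eta\phi_l$ to

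$$a_l'=a_l+\sqrt{2l+1}\,(\cos\omega_l\theta-\cos\omega_l\theta').$$

Leave the other coordinates fixed. This transformation preserves Lebesgue measure in the $i$ coordinates concerned, and moves each by at most $\omega_i^{-1+o(1)}$. It therefore changes $\mathsf Q$ by $o(1)$ in total variation.

It also changes the law of the data by $o(1)$ in total variation. For the complete sample, the squared Hellinger distance is at most $m\,\omega_i^{-2+o(1)}\to0$. For the reduced sample, the probabilities of the outcomes with $l\le i$ do not change, and the others contribute at most a multiple of $ne^{-2\omega_{i+1}}\to0$.

The events $\{|\hat\theta-\theta|<\pi/\omega_i\}$ and $\{|\hat\theta-\theta'|<\pi/\omega_i\}$ are disjoint. So the integral in (7.1) is at most $\frac12+o(1)$, a contradiction. □

The last argument does not use the definition of $\hat\theta$. With so few complete observations, no estimator attains the bound (2.3) almost everywhere in this model.
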